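\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{defin}[theorem]{Definition}
\newtheorem{prop}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\fl}{\mathfrak{l}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\EE}{{\bf (E)}}
\newcommand{\bp}{\noindent\underline{\bf Proof}:\ }
\newcommand{\ep}{\hfill$\Box$\bigskip}

\begin{document}
\title{THE STEINITZ LEMMA AND THE LIMITS OF GENERAL PRODUCTS OF MATRICES}
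\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a general product the first $r$ terms of a sequence of matrices are
multiplied in an order which may change with $r$. We ask which limits
can be reached in this way when the factors $e^{X_i}$ tend to the
identity. We show that any number of real or complex $n\times n$
matrices of norm at most $\eps\le\eps_n$, whose sum $S$ has norm at most
$1$, can be ordered so that the product of their exponentials is within
$K_n\eps(\eps+\|S\|)$ of $e^S$. The constants depend only on $n$. When
$\sum X_i$ converges, we use this result to determine all limits of
general products. When $X_i\to0$, we give a necessary and sufficient
condition for some rearrangement of the product, taken in one direction,
to converge to an invertible matrix, and we find the closure of the set
of these limits.
\end{abstract}

\section{Introduction}

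Infinite products of matrices are usually studied with the factors in a
prescribed order. Neumann and Schneider \cite{NeSc} considered instead
{\it general products}: after a preliminary permutation of a sequence
$A_1,A_2,\ldots$, one multiplies $r$ consecutive terms in an order which
may be chosen afresh for each $r$. They gave two conditions on the norms
of the factors, called {\bf (C)} and {\bf (D)}, under which all such
products converge to $0$. Here we ask what can be gained by choosing the
order. Suppose that $A_i=e^{X_i}$ and that $\sum X_i$ converges, perhaps
only conditionally. Can the first $r$ factors always be ordered so that
their product converges as $r\to\infty$, and which limits can occur?

The answer rests on our main result, which concerns finite products. If
$n\times n$ matrices $X_1,\ldots,X_N$ have norm at most $\eps\le\eps_n$
and their sum $S$ has norm at most $1$, then for some permutation $\pi$
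\[
 \|e^{X_{\pi(1)}}\cdots e^{X_{\pi(N)}}-e^S\|\ \le\ K_n\,\eps(\eps+\|S\|),
\]
and the product of the first $r$ factors stays within $K_n\eps$ of
$e^{rS/N}$. Neither $N$ nor any sum of powers of the norms $\|X_i\|$
enters the bound. This is a multiplicative form of the lemma of Steinitz
\cite{Stei,GrSe} on ordering vectors with small partial sums. Small
partial sums do not suffice for it, since the errors caused by
commutators can accumulate while the partial sums remain small. The
order has to be chosen so that these errors cancel too.

The closest results known to us restrict $\lambda=\sum\|X_i\|$. Emme and
Hubert \cite{EmHu} treat products of factors $I+M_i/N$ for which
$\lambda$ stays bounded, and Anshelevich and Pritchett \cite{AnPr} treat
many copies of finitely many factors. Anshelevich and Nguyen
\cite[Theorem 2]{AnNg} show that, if the sums converge to $S$ and
$\eps\lambda^{4+\delta}e^{3\lambda}\to0$ for some $\delta>0$, then the
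product in a random order follows the curve $e^{tS}$ with probability
tending to $1$. We obtain a single good order, and for this $\eps\to0$
is enough. A random order cannot serve in this generality, as the
scalars $\pm\eps$ show when $N$ is much larger than $\eps^{-2}$.

For infinite products our model is the theorem of L\'evy and Steinitz
\cite{Levy,Stei}, by which the sums of the convergent rearrangements of
a series of vectors form an affine subspace, if there are any; see also
\cite{Bana}. Ulam \cite{Ulam} asked for analogues in topological groups.
We shall see that for matrices the limits need not form a coset, but
that they can be described by means of a Lie group attached to the
sequence.

The paper is arranged as follows. In Section 2 we show how commutators
can be used to correct the errors in a long product. In Section 3 we
prove the ordering theorem, show that its bound has the right order, and
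deduce a condition under which some general products converge to $0$.

In Section 4 we answer the question above. If $\sum X_i$ converges, then
convergent general products exist, and their limits are obtained, up to
closure, by inserting elements of the Lie group into an absolutely
convergent product.

In Section 5 we turn to products taken in one direction. Assuming only
that $X_i\to0$, we decide when some rearrangement has an invertible
limit. This can happen although $\sum X_i$ diverges in every order.

\section{Power Series and Commutators}

Throughout, $\F$ is $\R$ or $\C$, and $\|\cdot\|$ is the spectral norm
on $\F^{n,n}$. Subspaces, linear functionals and Lie algebras are always
real. The {\it initial products} of $g_1,\ldots,g_N$ are the products
$g_1\cdots g_r$, $0\le r\le N$.

We use the Steinitz lemma in the form proved by Grinberg and Sevastyanov
\cite{GrSe}: vectors of norm at most $\kappa$ in an $m$--dimensional
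normed space, with sum $0$, can be ordered so that all partial sums have
norm at most $m\kappa$.

\begin{lemma}\label{cut}
Let $u_1,\ldots,u_N$ be vectors of norm at most $\kappa$ in an
$m$--dimensional normed space, let $u$ be their sum, and let $p\ge1$ be
an integer. They can be divided into $p$ blocks, possibly empty, so that
for each $a$ the first $a$ blocks contain $\lfloor aN/p\rfloor$ vectors
whose sum is within $(2m+1)\kappa$ of $(a/p)u$.
\end{lemma}

\bp
Order the vectors $u_i-u/N$ by the Steinitz lemma and cut after the
places $\lfloor aN/p\rfloor$.
\ep

Let $\cA_d$ be the real Banach algebra of power series
$g=\sum_w g_w\xi_w$ in noncommuting variables $\xi_1,\ldots,\xi_d$ with
norm $|g|=\sum_w|g_w|<\infty$. Here $w=j_1\cdots j_m$ is a word of
length $|w|=m$ and $\xi_w=\xi_{j_1}\cdots\xi_{j_m}$. We identify $\R^d$,
in the $\ell_1$ norm, with the span of the $\xi_j$, and we write
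$\ell(g)\in\R^d$ for the linear part of $g$. We put $[j]=\xi_j$ and
$[jw]=[\xi_j,[w]]$. Two classical facts will be needed, see \cite{Reut}.
By the Baker--Campbell--Hausdorff formula, the formal logarithm of a
product of exponentials of Lie series is a Lie series. By the
Dynkin--Specht--Wever theorem, a homogeneous Lie polynomial
$z=\sum z_w\xi_w$ of degree $m$ satisfies $mz=\sum z_w[w]$.

Let $\cG_d$ consist of those $g\in\cA_d$ with constant term $1$ whose
formal logarithm is a Lie series. It is closed under products. The
isometric antiautomorphism which sends each $\xi_j$ to $-\xi_j$ sends
each Lie polynomial to its negative, and hence each $g\in\cG_d$ to
$g^{-1}$. Thus $\cG_d$ is a group and
\begin{equation}\label{inv}
 |g^{-1}|=|g|,\qquad \ell(gg')=\ell(g)+\ell(g')\qquad(g,g'\in\cG_d).
\end{equation}
For $0\le t\le1$ the substitution $\xi_j\mapsto t\xi_j$ is denoted by
$\Delta_t$. It maps $\cG_d$ into itself.

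\begin{defin}{\rm
Let $Y=(Y_1,\ldots,Y_d)$ be matrices in $\F^{n,n}$ of norm at most $1$,
and let $\varphi_Y:\cA_d\to\F^{n,n}$ be the contractive homomorphism
with $\varphi_Y(\xi_j)=Y_j$. Elements $g,g'\in\cG_d$ are {\it
equivalent} with respect to $Y$, written $g\sim g'$, if
$\varphi_Y(g)=\varphi_Y(g')$ and $\ell(g)=\ell(g')$.}
\end{defin}

Equivalence respects products and inverses. The next lemma shows that an
error of any degree is equivalent to one of bounded degree. It is
important that the constants do not depend on $Y$.

\begin{lemma}\label{reduce}
There are $s\ge2$ and $0<\delta\le1$, depending only on $n$ and $d$,
with the following property. If all $\|Y_j\|\le\delta$, and $g\in\cG_d$
satisfies $\ell(g)=0$ and $|g-1|\le1/2$, then
\[
 g\ \sim\ \exp\Big(\sum_{2\le|u|\le s}c_u[u]\Big)
 \quad\mbox{with}\quad \sum|c_u|\le2|g-1|.
\]
\end{lemma}

\bp
Put $Y_w=\varphi_Y([w])$. This is a homogeneous polynomial function of
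$Y$ of degree $|w|$. Over the ring of real polynomial functions of $Y$,
the $Y_w$ with $|w|\ge2$ generate a submodule of a free module of finite
rank. By Hilbert's basis theorem it is generated by the $Y_u$ with
$2\le|u|\le s$, for some $s$. Comparing degrees, we have
\[
 Y_w=\sum_{2\le|u|\le s}p_{wu}(Y)\,Y_u\qquad(|w|=s+1),
\]
where $p_{wu}$ is homogeneous of positive degree. Choose $\delta$ so
that $\sum_u|p_{wu}(Y)|\le1$ for all these $w$ whenever all
$\|Y_j\|\le\delta$. Then the convex hull $\Omega$ of the matrices
$\pm Y_u$, $2\le|u|\le s$, is mapped into itself by each of the maps
$Z\mapsto[Y_j,Z]$. Hence it contains every $Y_w$ with $|w|\ge2$.

Now $z=\log g$ is a Lie series with no linear part, and
$|z|\le2|g-1|$. By the Dynkin--Specht--Wever theorem,
\[
 \varphi_Y(z)=\sum_{|w|\ge2}\frac{z_w}{|w|}\,Y_w\ \in\ |z|\,\Omega .
\]
So $\varphi_Y(z)=\sum_{2\le|u|\le s}c_uY_u$ with $\sum|c_u|\le|z|$, and
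we take exponentials.
\ep

We now consider factors which imitate, with some error, the steps of a
walk on a lattice. The iterated commutators used to steer the walk are
familiar from the work of Nagel, Stein and Wainger \cite{NSW}.

\begin{lemma}\label{walk}
For each $b\ge1$ there are $h_0>0$ and $M$, depending only on $n,d,b$,
with the following property. Let all $\|Y_j\|\le\delta$, let
$0<h\le h_0$, and let $p\ge1$. For each of the $2d$ vectors
$v=\pm h\xi_j$, let $g_{v,1},\ldots,g_{v,p}\in\cG_d$ satisfy
\begin{equation}\label{queue}
 |\ell(g_{v,1}\cdots g_{v,a})-av|\le bh,\qquad
 |g_{v,a}-1-\ell(g_{v,a})|\le bh^2\qquad(1\le a\le p).
\end{equation}
Then these $2dp$ elements can be ordered so that every initial product
is equivalent to an element of norm at most $M$.
\end{lemma}

\bp
We may assume $h\le1$. The implied constants depend only on $n,d,b$.
Call the vectors $\pm h\xi_j$ {\it steps}. A path $v_1,v_2,\ldots$ which
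uses each step exactly $p$ times determines an order $g_1,g_2,\ldots$:
at the $a$th occurrence of $v$ we take $g_{v,a}$. Put
\[
 D_k=\sum_{i\le k}(\ell(g_i)-v_i),\qquad
 \tilde g_k=e^{D_{k-1}}g_ke^{-D_k}.
\]
By (\ref{queue}), $|D_k|\le2dbh$. Consequently, whatever the path,
\begin{equation}\label{gauge}
 \ell(\tilde g_k)=v_k,\qquad \tilde g_k=e^{v_k}+O(h^2),\qquad
 g_1\cdots g_k=\tilde g_1\cdots\tilde g_k\,e^{D_k}.
\end{equation}

Define $\Gamma_j^\pm=e^{\pm\xi_j}$ and
$\Gamma^\pm_{ju}=e^{\xi_j}\Gamma_u^\pm e^{-\xi_j}(\Gamma_u^\pm)^{-1}$.
By induction, $\Gamma_u^\pm$ is $1\pm[u]$ plus terms of degree greater
than $|u|$. For $|u|\ge2$ it is the product of the exponentials along a
closed path with unit steps $\pm\xi_j$. Let $\Lambda$ be the total
length of these paths for $2\le|u|\le s$, and put
$q=\lceil\Lambda/h\rceil$.

Let $0<\eta\le1$ and let $z=\sum_{2\le|u|\le s}c_u[u]$ with
$\sum|c_u|\le\eta$. Put $t_u=|c_u|^{1/|u|}\le\eta^{1/s}$. With the sign
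opposite to that of $c_u$,
\[
 \Delta_{t_u}\Gamma_u^\pm=1-c_u[u]+O(\eta^{1+1/s}).
\]
Replacing $t_u$ by $h\lfloor t_u/h\rfloor$ changes this element by
$O(h)$ and makes it the product of the exponentials along a closed path
of steps. We join these paths, one for each $u$, and then append pairs
$v,-v$ until every step occurs exactly $q$ times. We call the resulting
path the {\it round} for $z$. The product of the exponentials along it is
$1-z+O(\eta^{1+1/s}+h)$.

A round has $2dq=O(1/h)$ steps. By (\ref{gauge}), wherever it is placed
in the whole path, the product $g$ of the corresponding $\tilde g_k$
differs from the product of the exponentials by $O(h)$. Hence
\[
 \ell(e^zg)=0,\qquad |e^zg-1|=O(\eta^{1+1/s}+h).
\]
Fix first $\eta$ and then $h_0$ so that the last quantity is at most
$\eta/2$. By Lemma \ref{reduce}, $e^zg\sim e^{z'}$, where $z'$ has the
same form as $z$, again with coefficients of total modulus at most
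$\eta$.

Start with $z=0$, follow the round for $z$, replace $z$ by $z'$, and
repeat. After $\lfloor p/q\rfloor$ rounds fewer than $q$ steps of each
kind remain, and we take these in any order. By (\ref{gauge}), every
initial product is equivalent to the product of some $e^z$, at most
$2dq$ factors of norm $1+O(h)$, and $e^{D_k}$. This has norm $O(1)$.
\ep

\section{Ordering of Finite Products}

A given family of vectors may have plenty of members in some directions
and very few in others. Directions of the second kind will be removed by
induction on the dimension.

\begin{prop}\label{free}
There are $0<\kappa_d\le1$ and $M_d$, depending only on $n$ and $d$,
with the following property. Let all $\|Y_j\|\le1$, let
$0<\kappa\le\kappa_d$, and let $x_1,\ldots,x_N\in\R^d$ satisfy
$|x_i|\le\kappa$ and $|\sum x_i|\le\kappa$. Then the $e^{x_i}$ can be
ordered so that every initial product is equivalent to some $g\in\cG_d$
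with
\begin{equation}\label{small}
 |\ell(g)|\le M_d\kappa,\qquad |g-1-\ell(g)|\le M_d\kappa^2 .
\end{equation}
\end{prop}

\bp
The case $d=0$ is trivial. Assume the result for $d-1$. The implied
constants below depend only on $n$ and $d$, and the norm of a functional
$f$ on $\R^d$ is $\max_j|f(\xi_j)|$.

We shall twice use a change of scale. Let $0<t\le1$ and suppose that
$\prod e^{x_i/t}$ is equivalent, with respect to $tY$, to an element
$g'$ with $|g'|\le M$. Since $\varphi_{tY}=\varphi_Y\circ\Delta_t$, the
product $\prod e^{x_i}$ is equivalent, with respect to $Y$, to
$g=\Delta_tg'$, and
\begin{equation}\label{scale}
 |\ell(g)|\le Mt,\qquad |g-1-\ell(g)|\le Mt^2 .
\end{equation}

\medskip
{\it Step 1. The conclusion holds for $\kappa\le\kappa'=\kappa_{d-1}/2$,
with a suitable constant in {\rm (\ref{small})}, if
$\sum|f(x_i)|\le\kappa$ for some functional $f$ of norm $1$.}

By (\ref{scale}) with $t=\kappa/\kappa'$, it is enough to take
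$\kappa=\kappa'$ and to make all initial products equivalent to elements
of norm $O(1)$. We may assume that $f(\xi_d)=1$. For $j<d$ put
$\zeta_j=(\xi_j-f(\xi_j)\xi_d)/2$, so that $|\zeta_j|\le1$. If
$x_i=\sum_jx_{ij}\xi_j$, then
\[
 x_i':=x_i-f(x_i)\xi_d=\sum_{j<d}2x_{ij}\zeta_j .
\]
Apply the inductive hypothesis to the vectors $(2x_{ij})_{j<d}$ and the
matrices $\varphi_Y(\zeta_j)$, and then substitute $\zeta_j$ for
$\xi_j$. This substitution does not increase norms and maps $\cG_{d-1}$
into $\cG_d$. We obtain an order in which
\[
 U_k:=e^{x_1'}\cdots e^{x_k'}\sim g_k,\qquad |g_k|=O(1).
\]
In the same order,
\[
 e^{x_1}\cdots e^{x_r}=
 \Big(\prod_{k=1}^rU_{k-1}\,e^{x_k}e^{-x_k'}\,U_{k-1}^{-1}\Big)U_r .
\]
Replace each $U_k$ by $g_k$. By (\ref{inv}), the $k$th factor in the
parentheses becomes $1+O(|f(x_k)|)$. As $\sum|f(x_k)|\le1$, the whole
product has norm $O(1)$.

\medskip
{\it Step 2. The general case.}

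We shall find $0<\kappa_*\le\kappa'$ such that, for $\kappa=\kappa_*$
and $\|Y_j\|\le\delta$, all initial products in some order are
equivalent to elements of norm $O(1)$. The proposition then follows from
(\ref{scale}), with $t=\kappa/\kappa_*$ and $\kappa_d=\delta\kappa_*$.
For the moment let $\kappa\le\kappa'$ be arbitrary.

Let $T$ be the minimum of $\sum|f(x_i)|$ over the functionals of norm
$1$, and let $f$ attain it. If $T\le\kappa$, then Step 1 applies. So
assume that $T>\kappa$. The convex set
$\{\sum t_ix_i:|t_i|\le1\}$ has support function at least $T$ on the
functionals of norm $1$, and so it contains the ball of radius $T$.
Thus $T\xi_j=\sum_it_{ij}x_i$ with $|t_{ij}|\le1$. Put
\[
 p=\lceil T/\kappa\rceil,\qquad h=\frac{T}{2dp},\qquad\mbox{so that}\quad
 \frac{\kappa}{4d}\le h\le\frac{\kappa}{2d}.
\]
For $v=\pm h\xi_j$ put $\lambda_{iv}=(1\pm t_{ij})/(2d)$. Then
\[
 \lambda_{iv}\ge0,\qquad\sum_v\lambda_{iv}=1,\qquad
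 \sum_i\lambda_{iv}x_i=pv+\frac1{2d}\sum_ix_i .
\]
These conditions define a polytope by $N+2d^2$ equations. As in the
Shapley--Folkman lemma, we replace $(\lambda_{iv})$ by a vertex of it. A
vertex has at most $N+2d^2$ nonzero entries, so for all but at most
$2d^2$ indices $i$ one of the $\lambda_{iv}$ equals $1$. Assign each $i$
to a class $F_v$ with $\lambda_{iv}>0$. Then
$\sum_{i\in F_v}x_i=pv+O(\kappa)$.

Apply Lemma \ref{cut} to the vectors $(x_i,|f(x_i)|)\in\R^{d+1}$,
$i\in F_v$. It divides $F_v$ into blocks $F_{v,1},\ldots,F_{v,p}$ with
\[
 \sum_{i\in F_{v,1}\cup\cdots\cup F_{v,a}}x_i=av+O(\kappa),\qquad
 \sum_{i\in F_{v,a}}|f(x_i)|\le\frac Tp+O(\kappa)=O(\kappa).
\]
In particular the sum of each block is $O(\kappa)$. So there is
$\gamma\ge1$, depending only on $d$, such that each block satisfies the
hypotheses of Step 1 with $\gamma\kappa$ in place of $\kappa$, provided
that $\gamma\kappa\le\kappa'$. Order each block by Step 1, and let
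$g_{v,a}$ be the element which Step 1 gives for the product of the whole
block $F_{v,a}$. Then (\ref{queue}) holds with a number $b$ depending
only on $n$ and $d$.

Now take $\kappa_*=\min(\kappa'/\gamma,h_0)$ and order the blocks by
Lemma \ref{walk}. Every initial product is an initial product of blocks
followed by an initial product within one block. Both are equivalent to
elements of norm $O(1)$.
\ep

We come to our main result.

\begin{theorem}\label{main}
For each $n$ there are $\eps_n>0$ and $K_n$ with the following property.
Let $0<\eps\le\eps_n$, let $X_1,\ldots,X_N\in\F^{n,n}$ have norm at most
$\eps$, and let $S=\sum X_i$. Then there is a permutation $\pi$ such
that
\begin{equation}\label{total}
 \|e^{X_{\pi(1)}}\cdots e^{X_{\pi(N)}}-e^S\|\ \le\
 K_n\,\eps(\eps+\|S\|)\,e^{2\|S\|}
\end{equation}
and, for $1\le r\le N$,
\begin{equation}\label{partial}
 \|e^{X_{\pi(1)}}\cdots e^{X_{\pi(r)}}-e^{rS/N}\|\ \le\
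 K_n\,\eps\,e^{2\|S\|}.
\end{equation}
\end{theorem}

\bp
The implied constants depend only on $n$. Put
$p=\max(1,\lceil\|S\|/\eps\rceil)$, so that $\|S\|/p\le\eps$ and
$p\eps\le\eps+\|S\|$. Divide the $X_i$ into $p$ blocks by Lemma
\ref{cut}, and write the sum of the first $a$ blocks as $aS/p+D_a$. Then
$D_a=O(\eps)$ and $D_0=D_p=0$. The $a$th block has sum
$S_a=S/p+D_a-D_{a-1}=O(\eps)$.

Let $Y_1,\ldots,Y_d$ be a real basis of $\F^{n,n}$ consisting of
matrices of norm $1$. If $\eps_n$ is small, Proposition \ref{free}
applies to the coordinate vectors of each block with $\kappa=O(\eps)$.
Applying $\varphi_Y$, we obtain an order of the $a$th block in which the
initial products are $I+O(\eps)$ and the whole product is
$G_a=I+S_a+O(\eps^2)$. Hence, for a constant $K$,
\[
 \tilde G_a:=e^{D_{a-1}}G_ae^{-D_a}\quad\mbox{satisfies}\quad
 \|\tilde G_a-e^{S/p}\|\le K\eps^2 .
\]
We may assume that $\eps_n\le1$ and $K\eps_n\le1/2$. Replacing the
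factors one at a time, we find for $a\le p$ that
\[
 \|\tilde G_1\cdots\tilde G_a-e^{aS/p}\|\le
 pK\eps^2e^{\|S\|+pK\eps^2}\le K\eps(\eps+\|S\|)\,e^{1+3\|S\|/2}.
\]
Since $G_1\cdots G_a=\tilde G_1\cdots\tilde G_ae^{D_a}$ and $D_p=0$,
this gives (\ref{total}). If the place $r$ lies in block $a+1$, then the
$r$th initial product is $\tilde G_1\cdots\tilde G_a(I+O(\eps))$, and
$0<r/N-a/p\le1/p$. Thus $\|(r/N-a/p)S\|\le\eps$, and (\ref{partial})
follows.
\ep

\begin{remark}{\rm
The following examples in $\R^{2,2}$ show that the theorem has the right
form. Let $E_{jk}$ be the matrix units, and put $H=E_{11}-E_{22}$ and
$J=E_{12}-E_{21}$.

(a) The order $\eps^2$ cannot be improved when $S=0$. For the three
matrices $\eps E_{12}$, $\eps E_{21}$, $-\eps(E_{12}+E_{21})$, every
product is $I\pm\frac12\eps^2H+O(\eps^3)$.

(b) The order $\eps$ cannot be improved for bounded $S$. Take $\eps H$
and $m\ge\pi/\eps$ copies of $\pi J/m$. Every product is orthogonally
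similar to $-e^{\eps H}$, whereas $e^S=-I+O(\eps^2)$.

(c) The matrices must be small. If $\beta^2=4\pi^2+1/4$, then
$H/2\pm\beta J$ have exponential $I$. Take $m$ copies of each of
$H/2+\beta J$, $H/2-\beta J$ and $-H$. The sum is $0$, but every product
equals $e^{-mH}$.}
\end{remark}

From now on $A_i=e^{X_i}$, and a {\it general product} $C_r$ is a
product of $A_1,\ldots,A_r$ in some order. This is $C_{0,r}$ in the
notation of \cite{NeSc}, with the preliminary permutation fixed. We
shall let that permutation vary in Section 5. If we ask only that some
general products converge to $0$, then the conditions of \cite{NeSc} on
the norms can be replaced by a condition on the sums.

\begin{cor}
Let $X_i\to0$ and $S_r=X_1+\cdots+X_r$. Suppose that $\|S_r\|\to\infty$
and that every limit point of $S_r/\|S_r\|$ has all its eigenvalues in
the open left half plane. Then the orders can be chosen so that
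$C_r\to0$.
\end{cor}

\bp
By compactness there is $t_0>0$ such that $\|e^{tZ}\|\le1/4$ for all
$t\ge t_0$ and all limit points $Z$. Given a small $\eps$, fix $m$ with
$\|X_i\|\le\eps$ for $i>m$. For large $r$ put $S=S_r-S_m$ and
$p=\lfloor\|S\|/t_0\rfloor$. Then $t_0\le\|S/p\|\le2t_0$ and
$\|e^{S/p}\|\le1/3$. By Lemma \ref{cut}, the matrices
$X_{m+1},\ldots,X_r$ fall into $p$ blocks with sums $S/p+O(\eps)$. If
$\eps$ is small enough in terms of $n$ and $t_0$, Theorem \ref{main}
orders each block so that its product has norm at most $1/2$. Then
$\|C_r\|\le2^{-p}\|A_1\cdots A_m\|\to0$.
\ep

\section{Limits of General Products}

In this section and the next we assume that $X_i\to0$. Distances to
subspaces and orthogonality refer to the real Frobenius inner product.

Let $V$ be the intersection of the kernels of all functionals $f$ for
which $\sum|f(X_i)|$ converges. It is the smallest subspace such that
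$\sum\dist(X_i,V)$ converges. Let $\fl$ be the Lie algebra generated by
$V$, and let $\fl'=[\fl,\fl]$, so that $\fl=V+\fl'$. Let $L$ and $L'$ be
the groups generated by the exponentials of the elements of $\fl$ and of
$\fl'$. It is a standard consequence of the Baker--Campbell--Hausdorff
formula that $L'$ is normal in $L$ and
\begin{equation}\label{abel}
 e^{Z_1}e^{Z_2}\in e^{Z_1+Z_2}L'\qquad(Z_1,Z_2\in\fl).
\end{equation}
In particular $L/L'$ is commutative, and every element of $L$ lies in
$e^ZL'$ for some $Z\in V$.

We introduce one condition, in which $t^+=\max(t,0)$.

\begin{description}
\item[\fbox{Condition (E)}] For every Lie subalgebra $\fh$ of
$\F^{n,n}$ and every functional $f$ which vanishes on $\fh$,
\[
 \sum_{i=1}^\infty\big(\dist(X_i,\fh)-f(X_i)\big)^+<\infty
 \quad\mbox{implies}\quad\sum_{i=1}^\infty\dist(X_i,\fh)<\infty .
\]
\end{description}

For real scalars this is Riemann's condition that the sums of the
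positive and of the negative terms be both finite or both infinite.
Condition \EE\ does not depend on the order of the sequence. It holds if
$\sum X_i$ converges, since $t\le f(X_i)+(t-f(X_i))^+$ for every $t$.

The proof of the next lemma combines the directions of divergence used
by Steinitz \cite{Stei} with the saturation method of Jurdjevic and
Kupka \cite{JuKu}.

\begin{lemma}\label{insert}
Suppose that $X_i\to0$ and that \EE\ holds. Let $Z\in\fl$, $\eta>0$ and
$m\ge1$. Then some product of factors $A_i$ with distinct indices $i>m$
is within $\eta$ of $e^Z$, and has all its initial products within
$\eta$ of the arc $\{e^{tZ}:0\le t\le1\}$. Consequently every element of
$L$ is approximated arbitrarily well by products with distinct and
arbitrarily large indices.
\end{lemma}

\bp
Let $\Omega$ be a compact set containing $I$ and a matrix $G$. Call
$(\Omega,G)$ {\it realizable} if, for all $\eta$ and $m$, some product
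with distinct indices $i>m$, possibly empty, is within $\eta$ of $G$ and
has all its initial products within $\eta$ of $\Omega$. If $(\Omega,G)$
and $(\Omega',G')$ are realizable, then so is
$(\Omega\cup G\Omega',GG')$, since the second product can be taken with
new indices. Let $W$ be the set of matrices $Z$ such that
$(\{e^{\tau Z}:0\le\tau\le t\},e^{tZ})$ is realizable for every $t>0$.

Suppose that $(\Omega_k,G_k)$ are realizable, that $\Omega_k$ shrinks to
$\{I\}$, and that $G_k=I+t_kZ+o(t_k)$ with $t_k\downarrow0$. Then
$G_k^j-e^{jt_kZ}\to0$ uniformly for $j\le t/t_k$, and so $Z\in W$.
Applied to $e^{\tau Z_1}e^{\tau Z_2}$, this shows that $W$ is a convex
cone. Applied to $e^{\tau Z_1}e^{\tau Z_2}e^{-\tau Z_1}e^{-\tau Z_2}$,
it shows that $\fh=W\cap(-W)$ is a Lie algebra. It is therefore enough
to prove that $\sum\dist(X_i,\fh)$ converges, for then $V\subseteq\fh$
and $\fl\subseteq\fh$.

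Put $\tau_i=\dist(X_i,\fh)$ and discard the indices with $\tau_i=0$.
Write $X_i=Z_i+\tau_iE_i$, where $Z_i\in\fh$ and $E_i$ is a unit vector
orthogonal to $\fh$. Call a unit vector $E$ {\it essential} if, for each
neighbourhood of $E$, the sum of the $\tau_i$ with $E_i$ in that
neighbourhood is infinite. The essential vectors form a compact set
$\mathcal E$ orthogonal to $\fh$.

We claim that $\mathcal E\subseteq W$. As $i\to\infty$,
\[
 A_ie^{-Z_i}=I+\tau_i(E_i+o(1)).
\]
Given $E\in\mathcal E$ and $t>0$, choose finitely many large indices for
which $E_i$ is close to $E$ and the sum of the $\tau_i$ is close to $t$.
Since $-Z_i\in W$, we may follow each of these $A_i$ by a product with
new indices which approximates $e^{-Z_i}$, along its arc, as well as we
please. The resulting product is close to $e^{tE}$, and its initial
products are close to $\{e^{\tau E}:0\le\tau\le t\}$. This proves the
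claim.

If $0$ were in the convex hull of $\mathcal E$, then some
$E\in\mathcal E$ would have $-E\in W$, and so would lie in $\fh$, which
is impossible. Hence there is a functional $f$ which vanishes on $\fh$
and exceeds $1$ on $\mathcal E$. The compact set of unit vectors $E$
with $f(E)\le1$ contains no essential vector. So the sum of the $\tau_i$
with $f(E_i)\le1$ is finite, and $\sum(\tau_i-f(X_i))^+$ converges. By
\EE, $\sum\tau_i$ converges.
\ep

Write $X_i=X_i^\parallel+X_i^\perp$ with $X_i^\parallel\in V$ and
$X_i^\perp$ orthogonal to $V$, and put
\[
 B_i=A_ie^{-X_i^\parallel}.
\]
Then $\|B_i-I\|=O(\|X_i^\perp\|)$, and so $\sum\|B_i-I\|$ converges.
Thus the product of the $B_i$ converges, in every order, to an
invertible matrix.

\begin{defin}{\rm
For a subset $\Omega$ of $L$, let $\cP(\Omega)$ be the set of values of
the absolutely convergent products
\begin{equation}\label{model}
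 U_0B_{\pi(1)}U_1B_{\pi(2)}U_2\cdots,
\end{equation}
where $\pi$ is a permutation of the positive integers, the $U_k$ lie in
$L$, all but finitely many of them equal $I$, and
$U_0U_1U_2\cdots\in\Omega$.}
\end{defin}

A bar will denote closure in $\F^{n,n}$. We can now answer the question
posed in the Introduction.

\begin{theorem}\label{limits}
Suppose that $\sum X_i$ converges, and put
$S^\parallel=\sum X_i^\parallel$. For $P\in\F^{n,n}$ the following are
equivalent:

{\rm (i)} $P$ is the limit of a sequence of general products $C_r$.

{\rm (ii)} $P$ is a limit point of a sequence of general products $C_r$.

{\rm (iii)} $P\in\overline{\cP(e^{S^\parallel}L')}$.

\noindent In particular, some sequence of general products converges to
an invertible matrix.
\end{theorem}

\bp
(i) $\Longrightarrow$ (ii) is clear.

(ii) $\Longrightarrow$ (iii): Write each factor of $C_r$ as
$B_ie^{X_i^\parallel}$. By (\ref{abel}),
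\[
 C_r\,\exp\Big(\sum_{i>r}X_i^\parallel\Big)\,B_{r+1}B_{r+2}\cdots\ \in\
 \cP(e^{S^\parallel}L'),
\]
and the matrix which multiplies $C_r$ here tends to $I$.

(iii) $\Longrightarrow$ (i): We first strengthen Lemma \ref{insert}. Put
\[
 \hat X=X\oplus\begin{pmatrix}0&X\\0&0\end{pmatrix}.
\]
A product of matrices $e^{\hat X_i}$ records both the product of the
$A_i$ and the sum of the $X_i$. The series $\sum\hat X_i$ converges, and
its Lie algebra is generated by the $\hat Z$ with $Z\in V$. This algebra
contains $Z'\oplus0$ for all $Z'\in\fl'$, since these are spanned by the
brackets of length at least $2$. So Lemma \ref{insert}, applied to the
$\hat X_i$, gives the following.

\medskip
\noindent $(*)$ {\it If $Z\in V$ and $U\in e^ZL'$, then there are
products with distinct and arbitrarily large indices which are
arbitrarily close to $U$, and for which the sum of the $X_i$ is
arbitrarily close to $Z$.}
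\medskip

Let $d_r(P)$ be the distance from $P$ to the set of products of
$A_1,\ldots,A_r$. We must show that $d_r(P)\to0$. The matrices with this
property form a closed set, so we may assume that $P$ is given by
(\ref{model}). Take $m$ so large that $U_k=I$ for $k>m$, and put
$F=\{\pi(1),\ldots,\pi(m)\}$. Then
\begin{equation}\label{Pm}
 P_m:=U_0B_{\pi(1)}U_1\cdots B_{\pi(m)}U_m
 =W_0A_{\pi(1)}W_1\cdots A_{\pi(m)}W_m,
\end{equation}
where $W_0=U_0$ and $W_k=\exp(-X^\parallel_{\pi(k)})U_k\in L$. By
(\ref{abel}) we can choose $Z_k\in V$ such that
\[
 W_k\in e^{Z_k}L',\qquad
 Z_0+\cdots+Z_m=S^\parallel-\sum_{i\in F}X_i^\parallel .
\]
Indeed, choose $Z_0,\ldots,Z_{m-1}$ to satisfy the first relation and
define $Z_m$ by the second.

Choose numbers $\theta_m\to0$ which exceed both
$\sup_{i\notin F}\|X_i\|$ and $\sum_{i\notin F}\|X_i^\perp\|$. Replace
each $W_k$ in (\ref{Pm}) by a product given by $(*)$, always with new
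indices. We obtain a product $Q$, with a set of distinct indices
$F'\supseteq F$, such that $Q$ is as close as we please to $P_m$ and
\[
 \sum_{i=1}^\infty X_i-\sum_{i\in F'}X_i
 \quad\mbox{is as close as we please to}\quad\sum_{i\notin F}X_i^\perp .
\]
Hence we may assume that $\|Q-P_m\|\le\theta_m$ and that, for all large
$r$, the sum of the $X_i$ with $i\le r$, $i\notin F'$, has norm at most
$\theta_m$. For large $m$, Theorem \ref{main} orders the corresponding
$A_i$ so that their product is $I+O(\theta_m)$. We place them after $Q$
and conclude that
\[
 \limsup_{r\to\infty}d_r(P)\le\|P-P_m\|+O(\theta_m)(1+\|P_m\|).
\]
The right side tends to $0$ as $m\to\infty$.

Finally, $\cP(e^{S^\parallel}L')$ is not empty and consists of
invertible matrices.
\ep

The following special case may be compared with the theorem of D\'enes
and Hermann \cite{DeHe} that the products of all the elements of a
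finite group, in all orders, fill a coset of the commutator subgroup.

\begin{cor}
Suppose that $\sum X_i$ converges to $S$ and that all $X_i$ lie in
$\fl$. Then the set of limits of general products is the coset
$e^S\,\overline{L'}$.
\end{cor}

\bp
The elements of $L'$ have determinant $1$, so $\overline{L'}$ is a
group, and it is normalized by $L$. By (\ref{abel}),
$B_i\in e^{X_i^\perp}L'$. It follows that
$\cP(e^{S^\parallel}L')\subseteq e^S\overline{L'}$. The set on the left
is not empty and is invariant under multiplication by $L'$ on the left.
Hence its closure is the whole coset.
\ep

For example, suppose that $\F=\R$, that $\sum X_i=S$, and that
$\sum|f(X_i)|$ diverges for every functional $f\ne0$. Then the limits of
general products are exactly the real matrices with determinant
$e^{\operatorname{tr}S}$.

\section{Applications to Products in One Direction}

Let $\cR$ be the set of invertible matrices which are limits of
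rearranged products $A_{\pi(1)}A_{\pi(2)}\cdots$. If $\cR$ is not empty,
then necessarily $A_i\to I$. We keep the assumption $X_i\to0$, but we no
longer suppose that $\sum X_i$ converges.

\begin{theorem}\label{onesided}
Let $X_i\to0$. Then $\cR$ is not empty if and only if \EE\ holds. In
that case
\[
 \overline{\cR}=\overline{\cP(L)},
\]
and this is also the set of limit points of the sequences of general
products formed from all permutations of $A_1,A_2,\ldots$.
\end{theorem}

\bp
Suppose first that $\cR$ is not empty. We may assume that
$A_1A_2\cdots$ converges to an invertible matrix. Then
$T_{m,r}=A_{m+1}\cdots A_r$ tends to $I$ as $m\to\infty$, uniformly in
$r$. Let $\fh$ and $f$ be as in \EE. Every matrix $T$ near $I$ is
uniquely $e^{Z''}e^{Z'}$ with small $Z'\in\fh$ and small $Z''$
orthogonal to $\fh$. Put $\Phi(T)=f(Z'')$. This function is smooth, its
differential at $I$ is $f$, and $\Phi(Te^Z)=\Phi(T)$ for small
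$Z\in\fh$. Let $X'$ be the orthogonal projection of $X$ on $\fh$. For
$T$ near $I$ and small $X$, the mean value theorem gives
\[
 \Phi(Te^X)-\Phi(T)=\Phi(Te^X)-\Phi(Te^{X'})\ge
 f(X)-\tfrac12\dist(X,\fh).
\]
With $\tau_i=\dist(X_i,\fh)$ and $m$ large, we obtain
\[
 \Phi(T_{m,r})\ \ge\ \tfrac12\sum_{i=m+1}^r\tau_i-
 \sum_{i=m+1}^r(\tau_i-f(X_i))^+ .
\]
The left side is bounded in $r$, and so \EE\ holds.

Conversely, assume \EE. Let $F$ be a finite set of indices, let
$\eta>0$, and put $\theta_F=\sum_{i\notin F}\|B_i-I\|$. We arrange the
factors with indices outside $F$ in stages. At stage $k$ we take the
unused factor $A_i$ of least index, and we follow it by a product with
new indices which approximates $e^{-X_i^\parallel}$ along its arc. By
Lemma \ref{insert} we can make the product of the stage differ from
$B_i$ by at most $2^{-k}\eta$, while the initial products within stage
$k$ tend to $I$ as $k\to\infty$. Every factor is eventually used. The
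resulting product converges to an invertible matrix within
$e^{\theta_F+\eta}-1$ of $I$. Taking $F$ empty, we see that $\cR$ is not
empty.

Let $P\in\cP(L)$. In (\ref{Pm}), approximate each $W_k$ by Lemma
\ref{insert}, and then append the remaining factors as just described.
Letting $m\to\infty$, we find that $P\in\overline\cR$. Thus
$\overline{\cP(L)}\subseteq\overline\cR$.

Let $P\in\overline\cR$. There are finite sets
$F_1\subset F_2\subset\cdots$, which exhaust the indices, such that some
product with index set $F_k$ is within $1/k$ of $P$. If we list first
$F_1$, then $F_2\setminus F_1$, and so on, then $P$ is a limit point of
general products of the permuted sequence.

Lastly, if $C$ is a product with finite index set $F$, then
$C\prod_{i\notin F}B_i\in\cP(L)$, and $\prod_{i\notin F}B_i\to I$ as $F$
increases to the set of all indices. Hence every limit point of general
products of a permuted sequence lies in $\overline{\cP(L)}$.
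\ep

When the $X_i$ commute modulo $\fl$, no closure is needed. For the
matrices $X_i=\left(\begin{smallmatrix}0&x_i\\0&0\end{smallmatrix}\right)$,
where the $x_i$ are vectors, the next theorem reduces to that of L\'evy
and Steinitz.

\begin{theorem}\label{coset}
Let $X_i\to0$, suppose that \EE\ holds, and suppose that
$[X_i,X_j]\in\fl$ for all $i,j$. Then $\cR=e^{S^\perp}L$, where
$S^\perp=\sum X_i^\perp$.
\end{theorem}

\bp
Let $\fg$ be the span of $\fl$ and the $X_i$. Since $V$ lies in the span
of the $X_i$, we have $[X_i,V]\subseteq\fl$. By the Jacobi identity,
$[\fg,\fg]\subseteq\fl$. Hence $e^{Z_1}e^{Z_2}\in e^{Z_1+Z_2}L$ for
$Z_1,Z_2\in\fg$, and, if $Z_1$ and $Z_2$ are small,
\begin{equation}\label{modl}
 \log(e^{Z_1}e^{Z_2})\in Z_1+Z_2+\fl .
\end{equation}
For a finite set $F$ put $S_F=\sum_{i\notin F}X_i^\perp$. Say that a
matrix $T$ near $I$ {\it matches} $F$ if $\log T\in S_F+\fl$.

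Let $P\in\cR$, and let $Q$ be a long initial product, with index set
$F$, of a rearrangement converging to $P$. Applying (\ref{modl}) to the
later factors one at a time, we see that $Q^{-1}P$ matches $F$. Since
$Q\in\exp(\sum_{i\in F}X_i^\perp)L$, it follows that
$P\in e^{S^\perp}L$.

As $\cR$ is not empty, it remains to show that $Pe^Z\in\cR$ for all $Z$
in a neighbourhood of $0$ in $\fl$ which does not depend on $P$. By
(\ref{modl}), $T=Q^{-1}Pe^Z$ matches $F$. We now lengthen $Q$. Appending
$A_i$ replaces $T$ by $A_i^{-1}T$ and $F$ by $F\cup\{i\}$. By
(\ref{modl}), the matching persists as long as $T$ stays near $I$.

At each stage we first append the unused factor of least index. We then
write $\log T=Z_1+S_F$ with $Z_1\in\fl$, and append a product, given by
Lemma \ref{insert}, which approximates $e^{Z_1}$ along its arc.
Meanwhile $T$ stays as close as we please to the curve
$e^{-tZ_1}e^{Z_1+S_F}$, $0\le t\le1$, and ends as close as we please to
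its end point. This curve lies within $O(\|Z_1\|+\|S_F\|)$ of $I$, and
its end point lies within $O(\|S_F\|)$ of $I$. So, if $Z$ is small and
the original $Q$ is long, $T$ always stays near $I$. Since $S_F\to0$ and
$A_i\to I$, and since the errors of approximation may be taken to tend
to $0$, we have $T\to I$. Thus the rearranged product converges to
$Pe^Z$.
\ep

We end with two examples of behaviour which has no counterpart for
series.

\begin{remark}{\rm
Let the $X_i\in\R^{3,3}$ run through
\[
 E_{12}/k,\quad-E_{12}/k,\quad E_{23}/k,\quad-E_{23}/k,\quad E_{13}/k
 \qquad(k=1,2,\ldots).
\]
Then $\sum X_i$ diverges in every order. However, if the first series in
\EE\ converges, then $\dist(E_{12},\fh)\le\pm f(E_{12})$ for both signs,
so that $E_{12}\in\fh$. Likewise $E_{23}\in\fh$, and therefore
$E_{13}\in\fh$. Thus \EE\ holds. By Theorem \ref{coset}, every real
upper triangular matrix with unit diagonal is the limit of a
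rearrangement of $\prod A_i$.}
\end{remark}

\begin{remark}{\rm
In $\R^{2,2}$ let $X_{2k-1}=(-1)^kJ/k$ and $X_{2k}=2^{-k}H$. Then $L$ is
the group of rotations, $B_{2k-1}=I$, and $B_{2k}=e^{2^{-k}H}$. Every
element of $\cP(L)$ has determinant $1$ and norm at most $e$. Conjugation
by a quarter turn replaces $H$ by $-H$, so $\overline{\cP(L)}$ contains
$e^{tH}$ for $|t|\le1$. By the singular value decomposition and Theorem
\ref{onesided},
\[
 \overline\cR=\{P\in\R^{2,2}:\ \det P=1,\ \|P\|\le e\},
\]
which is not a coset of any group.}
\end{remark}

\begin{thebibliography}{99}

\bibitem{AnNg}
M. Anshelevich and A. Nguyen.
\newblock Convergence of permuted products of exponentials.
\newblock arXiv:2504.02681, 2025.

\bibitem{AnPr}
M. Anshelevich and A. Pritchett.
\newblock The concentration of the product of exponentials around the
exponential of the sum.
\newblock {\it Amer. Math. Monthly}, 130:503--514, 2023.

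\bibitem{Bana}
T. Banakh.
\newblock A simple inductive proof of Lev\'y--Steinitz theorem.
\newblock arXiv:1711.04136, 2017.

\bibitem{DeHe}
J. D\'enes and P. Hermann.
\newblock On the product of all elements in a finite group.
\newblock {\it Ann. Discrete Math.}, 15:105--109, 1982.

\bibitem{EmHu}
J. Emme and P. Hubert.
\newblock Limit laws for random matrix products.
\newblock {\it Math. Res. Lett.}, 25:1205--1212, 2018.

\bibitem{GrSe}
V. S. Grinberg and S. V. Sevastyanov.
\newblock The value of the Steinitz constant.
\newblock {\it Funk. Anal. Prilozh.}, 14:56--57, 1980.

\bibitem{JuKu}
V. Jurdjevic and I. Kupka.
\newblock Control systems on semi-simple Lie groups and their
homogeneous spaces.
\newblock {\it Ann. Inst. Fourier}, 31:151--179, 1981.

\bibitem{Levy}
P. L\'evy.
\newblock Sur les s\'eries semi-convergentes.
\newblock {\it Nouv. Ann. Math.} (4), 5:506--511, 1905.

\bibitem{NSW}
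A. Nagel, E. M. Stein, and S. Wainger.
\newblock Balls and metrics defined by vector fields I: Basic
properties.
\newblock {\it Acta Math.}, 155:103--147, 1985.

\bibitem{NeSc}
M. Neumann and H. Schneider.
\newblock Partial norms and the convergence of general products of
matrices.
\newblock arXiv:math/9802108, 1998.

\bibitem{Reut}
C. Reutenauer.
\newblock Free Lie Algebras.
\newblock {\it Oxford University Press}, Oxford, 1993.

\bibitem{Stei}
E. Steinitz.
\newblock Bedingt konvergente Reihen und konvexe Systeme.
\newblock {\it J. Reine Angew. Math.}, 143:128--175, 1913.

\bibitem{Ulam}
S. M. Ulam.
\newblock A Collection of Mathematical Problems.
\newblock {\it Interscience}, New York, 1960.

\end{thebibliography}

\end{document}
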